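# A short proof of the evaluation complexity bound for smooth constrained optimization using scaled KKT conditions and high-order models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint (arXiv:1705.04895) state that $O(\epsilon_P^{-1/p}\epsilon_D^{-(p+1)/p})$ evaluations of the problem's functions and their first $p$ derivatives suffice to find an approximate scaled KKT point, or an approximate infeasible critical point, of a smooth constrained problem. A short proof of this bound is given, with the same assumptions, tolerances and criticality conditions. It replaces their sequence of target subproblems by one minimization of a fixed penalty function. Some change of algorithm is unavoidable: a linear example shows that, for every $p\ge2$, their target-following algorithm does not satisfy the stated bound. For that algorithm, a corrected bound with the additional term $O(\epsilon_P^{-1}\epsilon_D^{-1})$ is proved.

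## 1 Introduction

The main theorem of Cartis, Gould and Toint [5, Theorem 3.6] concerns the minimization of a smooth function over a convex set subject to nonlinear equality constraints. Given primal and dual tolerances $\epsilon_P$ and $\epsilon_D$, it bounds the number of evaluations needed to reach approximate first-order criticality by

$$O\big(\epsilon_P^{-1/p}\,\epsilon_D^{-(p+1)/p}\big),\tag{1.1}$$

without any constraint qualification. Their algorithm, AR$p$GC, combines the high-order regularization of Birgin et al. [2] with the two-phase scheme of [4], whose second phase follows a decreasing sequence of targets for the objective. The proof uses nine lemmas, distinguishes two kinds of target update, and multiplies a count of outer iterations by a count of inner ones. Targets also underlie the related analyses in [1, 6, 7]. Martínez [11] obtains comparable bounds with more general models.

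Penalty methods offer a more direct route. An exact penalty method was analyzed for $p=1$ in [3], and Grapiglia [10] showed how descent on a quadratic penalty from a nearly feasible point controls infeasibility. For $p=1,2$, Goyens and Grapiglia [9] reach (1.1), up to logarithms, under a Polyak–Łojasiewicz condition on the constraints. Without that condition their primal factor is $\epsilon_P^{-2/p}$. We also borrow the high-order composite models of [8, 12], in which only the inner map of a composition is expanded. Closest to our second phase is the first-order method of Zuo, Lin, Liu and Xu [13], who smooth an exact penalty and take multipliers from its model, under a regularity condition on the constraints.

Our first purpose is to derive (1.1) from these ideas, for every $p$ and under the assumptions of [5] alone. Once a nearly feasible point $\bar x$ is known, we minimize

$$\sqrt{\|c(x)\|^2+\nu^2}+\nu\arctan\big(f(x)-f(\bar x)\big),\qquad \nu=\epsilon_P/6 .$$

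Descent keeps the iterates nearly feasible, and the total decrease is at most $3\nu$. Each accepted step but the last gains a multiple of $(\nu\epsilon_D)^{(p+1)/p}$. The quotient of these two quantities is (1.1).

Our second purpose is to explain why the algorithm has been changed. **As a statement about AR$p$GC itself, Theorem 3.6 of [5] is false for $p\ge2$.** We therefore prove its full conclusion for the simpler algorithm, and a corrected bound for AR$p$GC.

Section 2 gives a descent lemma for convex constraints and Section 3 deduces (1.1). These two sections contain the whole proof. Section 4 treats AR$p$GC, and Section 5 discusses the results.

## 2 Convex constraints

We begin with the problem

$$\min_{x\in\mathcal F}\ h(x):=\psi(R(x)),\tag{2.1}$$

where $R:\mathbb R^n\to\mathbb R^\ell$ has Jacobian $R'$ and $\psi:\mathbb R^\ell\to\mathbb R$. We write $\|\cdot\|$ for the Euclidean norm and the tensor norms it induces. Fix a norm $\|\cdot\|_\chi$ on $\mathbb R^n$ and a constant $\kappa_n$ with $\|d\|\le\kappa_n\|d\|_\chi$ for all $d$. For $x\in\mathcal F$, let

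$$\chi(x;g):=\max\{-\langle g,d\rangle \mid x+d\in\mathcal F,\ \|d\|_\chi\le1\}.$$

The criticality measure of [5] is $\chi_h(x):=\chi(x;\nabla h(x))$. As a maximum of linear functions of $g$, each of norm at most $\kappa_n$, the function $\chi$ satisfies

$$\chi(x;ag)=a\,\chi(x;g)\quad(a\ge0),\qquad \chi(x;g)\le\chi(x;g')+\kappa_n\|g-g'\|.\tag{2.2}$$

Let $T_k(s)$ be the Taylor polynomial of degree $p\ge1$ of $R(x_k+s)$, and define the model

$$m_k(x_k+s):=\psi(T_k(s))+\frac{\sigma_k}{p+1}\|s\|^{p+1}.$$

When $\ell=1$ and $\psi$ is the identity, the following is the AR$p$CC algorithm of [5].

> **Algorithm 2.1: Adaptive regularization for convex constraints**
>
> The data are $x_0\in\mathcal F$, a stopping test, and parameters $\sigma_0\ge\sigma_{\min}>0$, $\theta>0$, $\gamma_3\ge\gamma_2>1>\gamma_1>0$ and $1>\eta_2\ge\eta_1>0$. For $k=0,1,\dots$:
>
> 1. Stop if $x_k$ passes the test.
> 2. Find $s_k$ such that $x_k+s_k\in\mathcal F$, $\ m_k(x_k+s_k)<h(x_k)$ and $\chi_{m_k}(x_k+s_k)\le\theta\|s_k\|^p$.
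> 3. Put $D_k=h(x_k)-\psi(T_k(s_k))$ and $\rho_k=[h(x_k)-h(x_k+s_k)]/D_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
> 4. Choose $\sigma_{k+1}$ in $[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k>\eta_2$, in $[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ if $\rho_k<\eta_1$.

Our assumptions are as follows.

**AS.1** $\mathcal F$ is a non-empty closed convex set.

**AS.2** $\psi$ is continuously differentiable and $\|\nabla\psi\|\le2$ everywhere.

**AS.3** There are $L>0$ and $\tau\in(0,1]$ with the following property. For each $x\in\mathcal F$ with $h(x)\le h(x_0)$, the map $R$ is $C^p$ near $\mathcal B(x):=\{z\in\mathcal F\mid\|z-x\|\le\tau\}$. On $\mathcal B(x)$, its derivatives of orders $1$ to $p$ have norm at most $L$ and the $p$-th is $L$-Lipschitz.

Step 2 is possible whenever $\chi_h(x_k)>0$. Indeed, $m_k$ is coercive and has the same value and gradient as $h$ at $x_k$, so any minimizer of $m_k$ over $\mathcal F$ will do.

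The next lemma adapts the standard argument of [2]. What matters for us is that its constant does not depend on the curvature of $\psi$.

**Lemma 2.1.** *Under AS.1–AS.3 there is $\kappa\ge1$, depending only on $L,\tau,p,\kappa_n$ and the algorithm's parameters, such that*

*(i) at most $\kappa-1$ consecutive iterations are unsuccessful;*

*(ii) every successful iteration satisfies*

$$h(x_k)-h(x_{k+1})\ge\kappa^{-1}\chi(x_{k+1};g_k)^{\frac{p+1}p},\qquad g_k:=R'(x_{k+1})^T\nabla\psi(T_k(s_k)).$$

**Proof.** Step 2 gives

$$D_k>\frac{\sigma_k}{p+1}\|s_k\|^{p+1}.\tag{2.3}$$

Hence $h(x_k)$ never increases, and AS.3 applies at every iterate. Call $s_k$ *short* if $\|s_k\|\le\tau$, and *long* otherwise. For a short step, Taylor's theorem on the convex set $\mathcal B(x_k)$ gives

$$\|R(x_k+s_k)-T_k(s_k)\|\le L\|s_k\|^{p+1},\qquad\|R'(x_k+s_k)-T_k'(s_k)\|\le L\|s_k\|^p.\tag{2.4}$$

(i) Suppose that $\sigma_k\ge\sigma_*:=2p(p+1)L\tau^{-p}/(1-\eta_2)$. A long step would have

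$$D_k\le2\|T_k(s_k)-T_k(0)\|\le2L\sum_{j=1}^p\|s_k\|^j\le2pL\tau^{-p}\|s_k\|^{p+1},$$

contrary to (2.3). So the step is short, and (2.3) and (2.4) yield $|1-\rho_k|<2L(p+1)/\sigma_k\le1-\eta_2$. Thus $\sigma_{k+1}\le\sigma_k$. It follows that every $\sigma_k$ lies between $\sigma_{\min}$ and $\sigma_{\max}:=\max(\sigma_0,\gamma_3\sigma_*)$. At most $\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_2$ consecutive iterations can therefore be unsuccessful.

(ii) We have $\nabla m_k(x_{k+1})=T_k'(s_k)^T\nabla\psi(T_k(s_k))+\sigma_k\|s_k\|^{p-1}s_k$. For a short step, (2.4) puts this vector within $(2L+\sigma_{\max})\|s_k\|^p$ of $g_k$. Step 2 and (2.2) then give

$$\chi(x_{k+1};g_k)\le M\|s_k\|^p,\qquad M:=\theta+\kappa_n(2L\tau^{-p}+\sigma_{\max}).$$

This also holds for a long step, since $\chi(x_{k+1};g_k)\le\kappa_n\|g_k\|\le2\kappa_nL$. The claim follows because, by (2.3), $h(x_k)-h(x_{k+1})\ge\eta_1\sigma_{\min}\|s_k\|^{p+1}/(p+1)$. $\square$

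An *evaluation* means computing the problem's functions and their derivatives up to order $p$ at one point. By (i), a run with $N$ successful iterations costs at most $1+\kappa N$ evaluations, so we need only count successful iterations.

If $\psi$ is the identity, then $g_k=\nabla h(x_{k+1})$. For $h$ bounded below, summing (ii) then gives the $O(\epsilon^{-(p+1)/p})$ bound for reaching $\chi_h\le\epsilon$, as in [5, Theorem 2.5].

## 3 The general constrained case

We turn to

$$\min_{x\in\mathcal F}f(x)\quad\text{subject to}\quad c(x)=0,\tag{3.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $J$ for the Jacobian of $c$, and let $\Lambda(x,y)=f(x)+y^Tc(x)$ and $\chi_\Lambda(x,y)=\chi(x;\nabla_x\Lambda(x,y))$. For some $\beta>0$, put $\mathcal C_\beta=\{x\in\mathcal F\mid\|c(x)\|\le\beta\}$. Together with AS.1, the following are exactly the hypotheses of [5, Theorem 3.6].

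**AS.4** $f$ is $C^p$ near $\mathcal C_\beta$, and its derivatives of orders $1$ to $p$ are bounded and Lipschitz on $\mathcal C_\beta$.

**AS.5** $c$ is $C^p$ near $\mathcal F$, and its derivatives of orders $1$ to $p$ are bounded and Lipschitz on $\mathcal F$.

**AS.6** $f_{\rm low}\le f\le f_{\rm up}$ on $\mathcal C_\beta$, for some constants $f_{\rm low}$ and $f_{\rm up}$.

Let $\Delta=f_{\rm up}-f_{\rm low}$, and let $L_c>0$ bound $\|J\|$ on $\mathcal F$. As in [5], we fix $\delta>1$, allow any tolerances

$$0<\epsilon_P\le\min\Big[\beta,\Big(\frac{\delta-1}\delta\Big)^p\Big],\qquad0<\epsilon_D<1,\tag{3.2}$$

and seek $x\in\mathcal F$ such that either

$$\|c(x)\|>\omega:=\epsilon_P-\epsilon_P^{\frac{p+1}p}\quad\text{and}\quad\chi_{\frac12\|c\|^2}(x)\le\epsilon_D\|c(x)\|,\tag{3.3}$$

or, for some multiplier $y$,

$$\|c(x)\|\le\epsilon_P\quad\text{and}\quad\chi_\Lambda(x,y)\le\delta\epsilon_D\|(y,1)\|.\tag{3.4}$$

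Note that (3.4) holds whenever $\|c(x)\|\le\epsilon_P$ and

$$\chi\big(x;\,a\nabla f(x)+J(x)^Tc(x)\big)<\delta\epsilon_D\|(c(x),a)\|\quad\text{for some }a\ge0.\tag{3.5}$$

Indeed, by continuity we may take $a>0$. We then divide by $a$ and set $y=c(x)/a$.

Put $\nu=\epsilon_P/6$. Given a point $\bar x$, our penalty function is $h=\psi\circ R$, where

$$R(x)=\big(c(x),\ \arctan(f(x)-f(\bar x))\big),\qquad\psi(u,v)=\sqrt{\|u\|^2+\nu^2}+\nu v.\tag{3.6}$$

The chain rule gives, for $x\in\mathcal C_\beta$ and all $(u,v)$,

$$R'(x)^T\nabla\psi(u,v)=a(x)\,\nabla_x\Lambda\big(x,y(x,u)\big),\tag{3.7}$$

where

$$a(x):=\frac\nu{1+(f(x)-f(\bar x))^2},\qquad y(x,u):=\frac u{a(x)\sqrt{\|u\|^2+\nu^2}}.$$

> **Algorithm 3.1: Adaptive regularization for general constraints**
>
> Let $x_0$ be the projection onto $\mathcal F$ of a given starting point.
>
> **Phase 1.** From $x_0$, run Algorithm 2.1 with $R=\frac12\|c\|^2$ and $\psi$ the identity, until an iterate $\bar x$ satisfies
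> $$\|c(\bar x)\|\le\nu\quad\text{or}\quad\chi_{\frac12\|c\|^2}(\bar x)\le\epsilon_D\|c(\bar x)\|.$$
> If $\|c(\bar x)\|>\nu$, return $\bar x$.
>
> **Phase 2.** From $\bar x$, run Algorithm 2.1 with (3.6). Return the first iterate $x$ for which
> $$\chi_\Lambda\big(x,y(x,u)\big)\le\epsilon_D,$$
> where $u$ is either $c(x)$ or the Taylor prediction of $c(x)$ made by the step, if any, that produced $x$.

In each phase, failure of the stopping test implies $\chi_h>0$, so a step exists. (In Phase 2, take $u=c(x)$ in (3.7).) We now bound the two phases in turn.

**Lemma 3.1.** *Let AS.1 and AS.5 hold, and put $A=\max(1,\|c(x_0)\|)$. For some $\kappa$ independent of the tolerances, Phase 1 has at most*

$$1+2\kappa A\,\epsilon_D^{-\frac{p+1}p}\log(A/\nu)$$

*successful iterations.*

**Proof.** Take $\tau=1$. If $\|c(x)\|\le A$, then $\|c\|\le A+L_c$ on $\mathcal B(x)$. The product rule therefore gives AS.3, with $L$ independent of the tolerances.

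Suppose that a successful iteration leads from $x$ to a point $x^+$ that fails the stopping test. Lemma 2.1(ii) and $\|c(x^+)\|^{1-1/p}\le A$ give

$$\tfrac12\|c(x)\|^2-\tfrac12\|c(x^+)\|^2\ge\kappa^{-1}\big(\epsilon_D\|c(x^+)\|\big)^{\frac{p+1}p}\ge q\|c(x^+)\|^2,\qquad q:=\frac{\epsilon_D^{(p+1)/p}}{\kappa A}\le1.$$

Each such iteration divides $\|c\|^2$ by at least $1+2q\ge e^q$ and leaves it above $\nu^2$. Hence there are at most $2q^{-1}\log(A/\nu)$ of them. $\square$

**Lemma 3.2.** *Let AS.1 and AS.4–AS.6 hold. All Phase 2 iterates satisfy $\|c(x)\|\le\epsilon_P/2$. For some $\kappa$ independent of the tolerances, Phase 2 has at most*

$$1+3\kappa(1+\Delta^2)^{\frac{p+1}p}\,\nu^{-\frac1p}\,\epsilon_D^{-\frac{p+1}p}$$

*successful iterations.*

**Proof.** We have $h(\bar x)\le\sqrt2\,\nu$, and $h(x)\ge\|c(x)\|-\pi\nu/2$ for every $x$. Since $\sqrt2+\pi/2<3$,

$$\|c(x)\|+\big[h(\bar x)-h(x)\big]\le3\nu=\epsilon_P/2.\tag{3.8}$$

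On the level set $\{x\in\mathcal F\mid h(x)\le h(\bar x)\}$, this bounds both the infeasibility and the decrease of $h$.

Take $\tau=\min[1,\beta/(2L_c)]$. For $x$ in the level set, $\|c(x)\|\le\beta/2$, so $\mathcal B(x)\subseteq\mathcal C_\beta$. Each derivative of $\arctan$ is bounded, so the chain rule gives AS.3 with $L$ independent of $\bar x$ and of the tolerances. AS.2 holds because $\|\nabla\psi\|^2\le1+\nu^2$.

Suppose that a successful iteration leads from $x$ to a point $x^+$ that fails the stopping test, and let $u$ be the Taylor prediction of $c(x^+)$. By Lemma 2.1(ii) and (3.7),

$$h(x)-h(x^+)\ge\kappa^{-1}\Big[a(x^+)\,\chi_\Lambda\big(x^+,y(x^+,u)\big)\Big]^{\frac{p+1}p}\ge\kappa^{-1}\Big[\frac{\nu\epsilon_D}{1+\Delta^2}\Big]^{\frac{p+1}p}.$$

By (3.8), these decreases add up to at most $3\nu$. $\square$

**Theorem 3.3.** *Let AS.1 and AS.4–AS.6 hold. There is a constant $K$ such that, for all tolerances satisfying (3.2), Algorithm 3.1 returns a point satisfying (3.3) or (3.4) after at most*

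$$K\,\epsilon_P^{-\frac1p}\,\epsilon_D^{-\frac{p+1}p}$$

*evaluations of $f$, $c$ and their derivatives up to order $p$.*

**Proof.** The count follows from Lemmas 2.1(i), 3.1 and 3.2, since $\log(A/\nu)\le p(A/\nu)^{1/p}$.

A point returned by Phase 2 satisfies (3.4), by the stopping test and Lemma 3.2. A point $\bar x$ returned by Phase 1 satisfies (3.3) if $\|c(\bar x)\|>\omega$. Otherwise $0<\|c(\bar x)\|\le\epsilon_P$, and (3.5) holds with $a=0$ because $\delta>1$. This again gives (3.4). $\square$

In [5] the constant is written $\kappa^c_{\rm CC}\|c(x_0)\|^2+\kappa^\mu_{\rm CC}(\Delta+1)$, with coefficients required only to be independent of the tolerances. Theorem 3.3 gives that form on taking $\kappa^\mu_{\rm CC}=K$.

## 4 The target-following algorithm

We now return to AR$p$GC. Let $r(x,t)=(c(x),f(x)-t)$, $\mu(x,t)=\frac12\|r(x,t)\|^2$ and $\chi_\mu(x,t)=\chi(x;\nabla_x\mu(x,t))$.

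> **Algorithm 4.1: AR$p$GC [5]**
>
> **Phase 1** is that of Algorithm 3.1, with $\omega$ in place of $\nu$.
>
> **Phase 2.** Set $x=\bar x$ and $t=f(x)-\sqrt{\epsilon_P^2-\|c(x)\|^2}$, and repeat:
>
> 1. From $x$, run AR$p$CC on $\mu(\cdot,t)$ until the current iterate $x$ satisfies $\|r(x,t)\|\le\omega$, or $f(x)<t$, or $\chi_\mu(x,t)\le\epsilon_P\epsilon_D$.
> 2. If $\|r(x,t)\|\le\omega$, put $t^+=f(x)-\sqrt{\epsilon_P^2-\|c(x)\|^2}$. Otherwise put $t^+=2f(x)-t$ if $f(x)<t$, and $t^+=t$ if $f(x)\ge t$.
> 3. Return $x$ if $\chi_\mu(x,t^+)\le\epsilon_P\epsilon_D$. Otherwise replace $t$ by $t^+$.

We assign the tie $\|r\|=\omega$ to the first case of Step 2, as the proof of [5, Lemma 3.2] does. The printed algorithm assigns it to the other cases, which would allow termination at a non-critical point. Neither example below depends on this choice.

Inner iterations never increase $\|r\|$, and Step 2 either resets it to $\epsilon_P$ or preserves it. Hence, throughout Phase 2,

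$$\|r(x,t)\|\le\epsilon_P\qquad\text{and}\qquad t^+\le f(x)-|f(x)-t|\le\min[t,f(x)].\tag{4.1}$$

**Example 4.1 (the bound (1.1) fails for $p\ge2$).** Let $\mathcal F=[0,2]\times\mathbb R$, $f(\xi,\zeta)=\xi$ and $c(\xi,\zeta)=\zeta$. Take $\|\cdot\|_\chi=\|\cdot\|$, $\beta=1$, $\delta=2$ and $\epsilon_D=1/4$, and start at $(2,0)$. Then AS.1 and AS.4–AS.6 hold, and Phase 1 takes no step.

Wherever $\xi\ge1$, we have $\chi_{\frac12\|c\|^2}=|c|$ and $\chi_\Lambda=\|(y,1)\|$ for every $y$. Thus neither (3.3) nor (3.4) can hold until $f$ has fallen by more than $1$. By (4.1), the values of $f$ before and after a step are both within $\epsilon_P$ of the same target. At least $1/(2\epsilon_P)$ evaluations are therefore needed, whereas (1.1) allows only $O(\epsilon_P^{-1/p})$. $\square$

The gap is in [5, Lemma 3.5]. It credits the last step of each inner minimization with a decrease of order $(\epsilon_P\epsilon_D)^{(p+1)/p}$, although $\chi_\mu$ may already be small at the end of that step. The next proof charges such steps to the movement of the target.

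**Theorem 4.2.** *Let AS.1 and AS.4–AS.6 hold. There is a constant $K$ such that, for all tolerances satisfying (3.2) and $\epsilon_P\le\beta/2$, AR$p$GC returns a point satisfying (3.3) or (3.4) after at most*

$$K\Big[\epsilon_P^{-\frac1p}\epsilon_D^{-\frac{p+1}p}+\epsilon_P^{-1}\epsilon_D^{-1}\Big]$$

*evaluations.*

**Proof.** By (3.2), $\omega\ge\epsilon_P/\delta$. The proof of Lemma 3.1, with $\omega$ in place of $\nu$, therefore bounds Phase 1, and a point returned there satisfies (3.3). At a point returned by Phase 2, $\|r(x,t^+)\|>\omega\ge\epsilon_P/\delta$. Hence (3.5) holds with $a=f(x)-t^+\ge0$, and (3.4) follows.

By (4.1), the targets decrease within $[f_{\rm low}-1,f_{\rm up}]$, so they move by at most $\Delta+1$ in total. With $\tau$ as in Lemma 3.2, $\mathcal B(x)\subseteq\mathcal C_\beta$ whenever $\|r(x,t)\|\le\epsilon_P$. Since $|f-t|\le\Delta+1$ on $\mathcal C_\beta$, Lemma 2.1 applies to every $\mu(\cdot,t)$ with a single $\kappa$.

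Again by (4.1), a target update raises $\mu$ by at most $\epsilon_P(t-t^+)$. As $\mu$ starts at $\frac12\epsilon_P^2$ and stays nonnegative, its decreases over all successful iterations total at most $(\Delta+2)\epsilon_P$.

Consider a successful iteration other than the last. Suppose that it reaches $x$ with target $t$, and let $t^+\le t$ be the target of the next iteration. If $L_f$ bounds $\|\nabla f\|$ on $\mathcal C_\beta$, then (2.2) gives

$$\epsilon_P\epsilon_D<\chi_\mu(x,t^+)\le\chi_\mu(x,t)+\kappa_nL_f\,(t-t^+).$$

One of the last two terms exceeds $\frac12\epsilon_P\epsilon_D$. By Lemma 2.1(ii), the first does so at most $\kappa(\Delta+2)\epsilon_P(\frac12\epsilon_P\epsilon_D)^{-(p+1)/p}$ times. The second does so at most $2\kappa_nL_f(\Delta+1)/(\epsilon_P\epsilon_D)$ times. Target updates cost no evaluation, so Lemma 2.1(i) completes the proof. $\square$

Thus AR$p$GC does satisfy (1.1) when, in addition, $\epsilon_D\le\epsilon_P^{p-1}$. This covers $p=1$, and $p=2$ with $\epsilon_D\le\epsilon_P$. The condition $\epsilon_P\le\beta/2$ serves only to keep short trial segments where $f$ is smooth, a property that [5] also uses. The last example shows that, for larger $p$, even equal tolerances do not restore (1.1) uniformly.

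**Example 4.3 (equal tolerances, $p\ge4$).** Let $\epsilon_P=\epsilon_D=\epsilon$ be small, $\sigma_0=\sigma_{\min}=\theta=1$ and $\|\cdot\|_\chi=\|\cdot\|$. Put $b=(\epsilon+\omega)/2$ and $z^2=\epsilon b+\sqrt{\epsilon^2-\omega^2}$. On $\mathcal F=[-2,2]^2$ take

$$f(\xi,\zeta)=\xi+\zeta^2,\qquad c(\xi,\zeta)=b+\epsilon\xi-\frac{b-\omega}{z^2}\,\zeta^2.$$

Since $0<b-\omega\le z^2$, the constants in AS.4–AS.6 can be chosen independently of $\epsilon$. As $\mu$ is quartic, its Taylor polynomial is exact, so $\rho_k=\sigma_k=1$ throughout. A step $s$ to a stationary point of $\mu(\cdot,t)$ in $\mathcal F$ is then admissible if it lowers $\mu$ by more than $\|s\|^{p+1}/(p+1)$.

Start at $(0,z)$, where $c=\omega$. Phase 1 takes no step, the first target is $\epsilon b$, and $\chi_\mu\ge\sqrt{\epsilon^2-\omega^2}>\epsilon^2$. The origin is stationary for this target. The step to it is admissible, because it lowers $\mu$ by $\frac12\epsilon^2-\frac12b^2(1+\epsilon^2)\sim\frac12\epsilon^{2+1/p}$, while $|z|^{p+1}=O(\epsilon^{5/2})$.

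At a stationary iterate with $\zeta=0$ and $c>\omega$, we have $f-t=-\epsilon c<0$. So $t^+=2f-t$ and $\chi_\mu(x,t^+)=2\epsilon c>\epsilon^2$, and the algorithm continues. On the axis $\zeta=0$, $\mu$ is quadratic with curvature $1+\epsilon^2$. The step to its new minimizer on this axis is therefore admissible, has length at most $2\epsilon^2$, and lowers $c$ by at most $2\epsilon^3$.

This run lasts at least $(b-\omega)/(2\epsilon^3)=\frac14\epsilon^{-2+1/p}$ iterations, which is not $O(\epsilon^{-(p+2)/p})$ for $p\ge4$. $\square$

## 5 Discussion

We have obtained (1.1) from one descent lemma, applied once in each phase. The proof needs no targets, no outer iterations and no updates of a penalty parameter, and it imports nothing beyond elementary calculus. The arctangent makes (3.8) hold without the algorithm knowing $f_{\rm low}$. Taking the multiplier from the model keeps the large curvature of $\psi$ out of the estimates.

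The proof also gives slightly more than was required. A point returned by Phase 2 satisfies the *unscaled* condition $\chi_\Lambda(x,y)\le\epsilon_D$, of the kind studied in [1], with $\|y\|\le6(1+\Delta^2)/\epsilon_P$.

There are two costs. The Phase 2 model is smooth but is no longer a regularized polynomial, and it may be harder to minimize. As in [5], that work involves no evaluations and is not counted. In addition, the constant in Lemma 3.2 grows faster than linearly in $\Delta$, whereas [5] displays a linear factor multiplied by an unspecified problem-dependent constant.

For AR$p$GC, we do not claim that Theorem 4.2 is sharp for all pairs of tolerances. Nor is it new that short target steps couple the two tolerances: their relative size is restricted in [4], and to our recollection the detailed bound in [6] carries an additional term $\epsilon_P^{-1}$. Example 4.3 shows that adding this term alone would not give a uniform bound for the algorithm of [5] when $p\ge4$.
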